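# How Far Random Transitions Help in Adversarial Reinforcement Learning with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

For adversarial reinforcement learning (RL) with a cost $\beta$ per policy change, Shi, Liang and Shroff obtained the regret $\tilde O((\beta HSA)^{1/3}T^{2/3})$ and presented it as optimal in every parameter. We determine how far this rate can be improved when the transitions are random. For almost every transition function, known or unknown, the leading term drops to $\tilde O((\beta H^2A)^{1/3}T^{2/3})$, with no polynomial dependence on $S$. Our main result is a matching lower bound that also locates the onset of this gain. It gives the minimax regret for known transitions, up to logarithms, in terms of $T,\beta,H,S,A$, the minimum visit probability and the coverability. In particular, the published lower bound fails for shallow MDPs. A second lower bound holds for each individual transition function. Finally, when the layers share their losses, random transitions allow $O(\sqrt T)$ regret with two actions, but in general not with three.

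## 1 Introduction

Consider a learner that runs one deterministic policy per episode, sees only the losses on its own trajectory, and pays $\beta$ whenever it changes the policy. Shi, Liang and Shroff [1] introduced this problem for **adversarial losses**, with $T$ episodes, $H$ layers, $S$ states and $A$ actions. They gave the regret bound $\tilde O((\beta HSA)^{1/3}T^{2/3})$ for known transitions, and a bound larger by $H^{1/3}$ for unknown transitions. They also stated a lower bound matching the first rate.

These rates follow the accounting of bandits, where one switch buys information about one arm. Under **random transitions**, a single policy visits different states in different episodes, so one switch can buy information about many states. This raises a question: *how much of the regret can random transitions remove, and how much randomness does that take?*

### 1.1 Our Contributions

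Throughout, $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and powers of $\log(SAT)$.

**First**, we find the minimax regret (Theorems 1 and 3). Suppose that each inner layer has $W\approx S/H$ states, every policy visits every state with probability at least $\alpha\ge0$, and the coverability (Section 3) is at most $C$. The minimax regret is then $\tilde\Theta(\Phi)$, where

$$\Phi=\min\Big\{HT,\ H\sqrt{WAT}+(\beta H^2A)^{1/3}T^{2/3}+\min\big\{(\beta H^2AC)^{1/3}T^{2/3},\ H\sqrt{AT/\alpha}\big\}\Big\}.\tag{1}$$

We also find the whole trade-off between loss regret and switches. The unrestricted case corrects Theorems 1 and 2 of [1].

**Second**, we prove a lower bound for every individual transition function (Theorem 2). When $\alpha>0$ and $T$ is large, it is tight up to logarithms for fast-mixing transitions, and always within $\tilde O(H^{1/3})$. The upper bound in this comparison needs no knowledge of the transitions (Theorem 4).

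**Third**, we show that the disjointness of the layers, adopted in [1] for convenience, affects the exponent of $T$ (Theorem 5). If the layers share their losses and $\alpha>0$, two actions permit $O(\sqrt T)$ regret, while three actions can force $\tilde\Omega(T^{2/3})$.

## 2 Related Work

**Switching costs:** For bandits, batching gives regret of order $T^{2/3}$ [2]. Dekel et al. [3] proved the lower bound with a multiscale random walk, and Gan [4] determined the logarithmic factor. Our lower bounds use a variant of that walk. Dong and Tan [5] treat combinatorial bandits.

Side observations have been studied through feedback graphs [6, 7], several simultaneous arms [8], and observation budgets. Cheng, Zhou and Ji [9] show that a large budget of extra observations lowers the rate, which is the closest analogue of our term $H\sqrt{AT/\alpha}$. Our learner receives no extra feedback. Theorem 5 adapts two ideas of Cesa-Bianchi et al. [7]: paying for estimation variance by steering, and adding noise to loss differences.

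**Static MDPs:** With a fixed loss distribution, $O(\log\log T)$ switches suffice [10]. Routing trees, which we use in Theorem 1, are standard in lower bounds for that setting, including the one in [10].

**Adversarial MDPs:** Neu, György and Szepesvári [11] assumed a minimum visit probability $\alpha>0$. Zimin and Neu [12] removed the assumption, and (1) confirms that it gives no worst-case benefit as $\beta\to0$. Coverability is due to Xie et al. [13]. Our algorithms for Theorems 3 and 4 build on [1, 12] and on the confidence sets of [14]. To our knowledge, no earlier bound for the model of [1] depends on the transition function.

## 3 Problem Formulation

We use the model of [1]. The $S$ states form disjoint layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\{s_H\}$, and $W$ is the largest layer size. We assume $H,A\ge2$. The transition function $P$ leads from each layer to the next. The losses $l_t(s,a)\in[0,1]$ are fixed before play begins.

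In episode $t$, the learner picks a deterministic policy $\pi_t$, possibly at random. It observes the trajectory and the losses on it. Let $q^\pi(s)$ and $q^\pi(s,a)$ be the probabilities that $\pi$ visits $s$ and $(s,a)$.

**Switching costs:** A *deployment* is a maximal interval of episodes with the same policy. With $\mathcal N$ deployments, the loss regret and the regret are

$$R_{\rm loss}=\mathbb E\sum_t\langle q^{\pi_t},l_t\rangle-\min_\pi\sum_t\langle q^\pi,l_t\rangle,\qquad R=R_{\rm loss}+\beta\,\mathbb E[\mathcal N-1],$$

where $\beta>0$. An *$N$-deployment algorithm* has $\mathbb E\mathcal N\le N$ on every loss sequence.

**Randomness of the transitions:** Define the minimum visit probability and the coverability by

$$\alpha(P)=\min_{\pi,s}q^\pi(s),\qquad C(P)=\max_{h<H}\sum_{s\in\mathcal S_h}\max_\pi q^\pi(s).$$

We call $P$ *ergodic* if $\alpha(P)>0$. This holds whenever all transition probabilities are positive, and hence for Lebesgue-almost every $P$.

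On layer $h$, $q^\pi(s)$ is at most $A^h$ times the probability of $s$ under uniformly random actions. Therefore every $P$ satisfies

$$1\le C(P)\le\min\{W,A^{H-1}\}.\tag{2}$$

For $0\le\alpha\le1/W$ and an integer $C$ in the range (2), let $\mathcal P(\alpha,C)$ be the set of transition functions with $W$ states in each inner layer, $\alpha(P)\ge\alpha$ and $C(P)\le C$.

## 4 Lower Bounds

For $N\in[1,T]$, with the convention $1/0=\infty$, put

$$\Psi(N)=HT\min\left\{1,\ \sqrt{A\Big(\frac WT+\frac1N+\min\Big\{\frac CN,\frac1{\alpha T}\Big\}\Big)}\right\}.$$

Our main lower bound is proved in Appendix B. Theorem 3 will show that both of its parts are tight.

**Theorem 1.** *The following hold for all admissible parameters, even if the learner knows $P$.*

*(a) For each $N\in[1,T]$, there is $P\in\mathcal P(\alpha,C)$ on which every $N$-deployment algorithm has worst-case loss regret $\tilde\Omega(\Psi(N))$.*

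*(b) There is $P\in\mathcal P(\alpha,C)$ on which every algorithm has worst-case regret $\tilde\Omega(\Phi)$.*

We draw three consequences from Theorems 1 and 3.

**First**, for $\alpha>0$ the minimax regret passes through three phases. Let $T_\star=H^2A/(\beta^2\alpha^3)$. Up to logarithms and the cap $HT$, they are as follows.

| Number of episodes | Minimax regret |
|---|---|
| $T\le T_\star/C^2$ | $H\sqrt{WAT}+(\beta H^2AC)^{1/3}T^{2/3}$ |
| $T_\star/C^2\le T\le T_\star$ | $H\sqrt{AT/\alpha}$ |
| $T\ge T_\star$ | $(\beta H^2A)^{1/3}T^{2/3}$ |

In the first phase, no algorithm benefits from $\alpha$ in the worst case. In the second, the regret does not depend on $\beta$, although it can far exceed the regret with free switches.

**Second**, take $\alpha=0$ and the largest $C$ in (2). The unrestricted minimax regret is then, up to logarithms and the cap $HT$,

$$\sqrt{HSAT}+\big(\beta H^2A\min\{S/H,\ A^{H-1}\}\big)^{1/3}T^{2/3}.$$

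So the $T^{2/3}$ term claimed in [1] is right when $A^{H-1}\ge W$, but Theorems 1 and 2 of [1] are false without a depth condition. For example, let $H=A=2$, $\beta=1$ and $T=S^3$. The regret is $\tilde O(S^2)$, and $S^2$ switches suffice. Those theorems assert regret $\tilde\Omega(S^{7/3})$ and, with this many switches, loss regret $\tilde\Omega(S^{5/2})$.

**Third**, the deep case also needs a different instance from the one in [1]. That instance consists of parallel chains, and its analysis charges $\beta$ to each chain separately, although one switch can change them all. Whatever its first transition is, it has $C(P)\le A$. Its $T^{2/3}$ term therefore has no polynomial dependence on $S$.

We next consider a single transition function. Its *forgetting time* is the least integer $\kappa\ge1$ for which some deterministic policy $\pi^\circ$ has the following property. For all integers $0\le i<j\le H/\kappa$, any two policies that agree with $\pi^\circ$ on layers $i\kappa,\dots,j\kappa-1$ induce laws on layer $j\kappa$ within total variation $2^{-(j-i)}$.

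Always $\kappa\le H$. We have $\kappa=1$ if actions do not affect transitions, if there is a reset action, or if any two next-state distributions in a layer are within total variation $1/2$.

**Theorem 2.** *For every $P$ and $N\in[1,T]$, every $N$-deployment algorithm has worst-case loss regret $\tilde\Omega\big(HT\min\{1/\kappa,\sqrt{A/(\kappa N)}\}\big)$. Every algorithm has worst-case regret*

$$\tilde\Omega\big(\min\{HT/\kappa,\ (\beta H^2A/\kappa)^{1/3}T^{2/3}\}\big).$$

The difficulty is that noise common to a layer fails to hide the good actions, because one policy compares many states. Separate noise at each state does hide them, but the learner could then profit by steering toward states whose noise is low. Appendix C prevents this by activating the layers in turn and penalizing deviations on the way to the active layer.

## 5 The Case when the Transition Function is Known

**Algorithm 1.** Divide the episodes into super-episodes of length $\tau$. Let $q_1$ minimize $\sum q\ln q$ over the occupancy measures of $P$. In super-episode $u$:

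- *Step 1.* Draw $\pi_{[u]}(s)$ from $p_u(a|s)=q_u(s,a)/q_u(s)$, independently for each $s$. Run $\pi_{[u]}$ throughout the super-episode.
- *Step 2.* Let $X_u(s,a)$ be the total loss observed at $(s,a)$. Form one of the estimates

$$\text{(I)}\ \ \hat l_u(s,a)=\frac{X_u(s,a)}{q_u(s)\,p_u(a|s)},\qquad\text{(II)}\ \ \hat l_u(s,a)=\frac{X_u(s,a)}{q^{\pi_{[u]}}(s)\,p_u(a|s)}.$$

- *Step 3.* Let $q_{u+1}$ minimize $\eta\langle q,\hat l_u\rangle+D_{\rm KL}(q\|q_u)$ over the occupancy measures.

Version (I) is the SEEDS algorithm of [1], for which we give a sharper analysis. Version (II), for ergodic $P$, uses the visit probability of the policy that was actually drawn. This removes the variance caused by the draws at earlier layers.

**Theorem 3.** *For every $P\in\mathcal P(\alpha,C)$ and $N\in[1,T]$, one version of Algorithm 1, suitably tuned, uses at most $N$ deployments and has loss regret $O(\Psi(N)\sqrt{\ln(SA)})$. For a suitable $N$, its regret is $O(\Phi\sqrt{\ln(SA)})$.*

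The proof is in Appendix D.

## 6 The Case when the Transition Function is Unknown

**Algorithm 2** makes two changes to Algorithm 1.

1. The estimate $\hat l_u(s,a)$ is $\tau/p_u(a|s)$ times the *average* loss observed at $(s,a)$ in super-episode $u$. It is zero if $(s,a)$ was not visited.
2. As in [14], $q_u(s,a,s')$ ranges over the occupancy measures of all transition functions $P'$ with $\|P'(\cdot|s,a)-\bar P_u(\cdot|s,a)\|_1\le r_u(s,a)$ for all $(s,a)$. Here $\bar P_u$ is the empirical transition function, $n_u(s,a)$ counts earlier visits, and

$$r_u(s,a)=\sqrt{2(W+3L)/n_u(s,a)},\qquad L=\lceil\log_2(SAT)\rceil.$$

**Theorem 4.** *For ergodic $P$ and $1\le\tau\le T$, Algorithm 2 with $\eta=\sqrt{\ln(SA)/(AT\tau)}$ uses at most $\lceil T/\tau\rceil$ deployments and has*

$$R_{\rm loss}\le O\big(H\sqrt{AT\tau\ln(SA)}\big)+\tilde O\big(H^2W\sqrt{AT}+H^2WA\tau\big)+HTe^{-\alpha(P)\tau}.$$

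The proof is in Appendix E. The choice $\tau=\lceil(\beta^2T/(H^2A))^{1/3}\rceil$ does not involve $P$. On every ergodic $P$ it gives expected regret $\tilde O((\beta H^2A)^{1/3}T^{2/3})$, plus terms that grow as $\tilde O(\sqrt T)$. The leading term is smaller than that of [1, Theorem 5] by a factor $S^{1/3}$. By Theorem 2, knowing $P$ could save at most a further factor $\tilde O(\kappa^{1/3})$.

## 7 The Case when the Layers Share Their Losses

By Theorem 2, no transition function improves the exponent $2/3$. This changes if the same state recurs within an episode.

Say that the losses are *shared* if the inner layers are copies of one set $\mathcal X$, the state $s_0$ is a copy of an element of $\mathcal X$, and all copies of a state have the same losses. Policies remain deterministic and may treat the copies differently.

**Theorem 5.** *Let the losses be shared, $H\ge3$, and $P$ known.*

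*(a) If $A=2$ and $P$ is ergodic, some algorithm has regret $O\big(\frac{HS}{\alpha(P)}\sqrt{(H+\beta)T}\big)$.*

*(b) There is an ergodic $P$ with $A=H=3$ and $|\mathcal X|=2$ on which, for $\beta=1$, every algorithm has worst-case regret $\tilde\Omega(T^{2/3})$.*

With two actions, one of the two choices at a state always differs from the choice at another copy. That choice lets the learner compare the actions without switching. With three actions, the other copies may all prefer the third action. The proof is in Appendix F.

## 8 Conclusion and Future Work

Random transitions remove the number of states from the leading regret term, and Theorem 1 shows how long this must take. Three questions remain open: whether the factor $\kappa$ in Theorem 2 can be dropped, what the exact logarithmic factors are, and what the best lower-order terms are for unknown transitions.

## Appendix A. Tools for the Lower Bounds

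Let $L=\lceil\log_2(SAT)\rceil\ge3$ and $\sigma=1/(16L)$. Consider the dyadic subintervals of $\{1,\dots,2^{L-1}\}$. Each episode lies in $L$ of them, and each interval of episodes is a disjoint union of at most $2L$ of them. Let $u_t$ be the indicator vector of the dyadic intervals that contain $t$.

A *gadget* consists of:

- a set $G$ of states in one layer, with $k=|G|A$ state-action pairs;
- an interval of episodes;
- a uniformly random hidden pair $g^*$ among the $k$ pairs;
- an independent vector $\xi\sim N(0,\sigma^2I)$, indexed by the dyadic intervals.

During its interval, a pair $g$ of the gadget has *raw loss*

$$\tfrac12+\langle u_t,\xi\rangle-\epsilon\mathbf 1\{g=g^*\}.$$

Its actual loss is this number clipped to $[0,1]$. Different gadgets are independent. For a parameter $1\le M\le40T$, we use

$$\epsilon=\epsilon(k,M):=\frac{\min\{1,\sqrt{k/M}\}}{128L^{3/2}}.$$

For $k\ge2$ this satisfies $2^{-4L}\le\epsilon\le1/128$.

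The variable $\langle u_t,\xi\rangle$ has variance $1/(256L)$, so it exceeds $1/4$ in absolute value with probability at most $2e^{-8L}$. With at most $S$ gadgets, a union bound gives

$$\Pr\big[\text{some }|\langle u_t,\xi\rangle|>1/4\big]\le2^{-10L}.\tag{3}$$

Outside this event nothing is clipped.

List the gadget's pairs in the order in which the learner visits them. Let $J$ be the number of maximal runs of equal pairs in this list. The next lemma allows the visits to occur at random, adaptively chosen times.

**Lemma 1.** *Suppose that all other losses up to the end of the gadget's interval are independent of $(g^*,\xi)$. Let $F_g\ge0$ be functions of the policies used up to that time, with $\sum_gF_g\le1$. Then*

$$\mathbb E\big[F_{g^*}\mathbf 1\{J\le M\}\big]\le0.6.$$

*Proof.* Condition on the other losses, the learner's random seed, and the randomness that drives the transitions. The interaction is then a deterministic function of the observed raw losses of the gadget. Stop it at the end of the interval, or just before the first loss of run $\lfloor M\rfloor+1$ is revealed.

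Let $\mathbb P_g$ be the law of the stopped observations when $g^*=g$, and let $\mathbb P_0$ be their law when $\epsilon=0$. Fix $g$. Let $t_1<t_2<\cdots$ be the observation times, and let $y_j$ indicate that $g$ is visited at time $t_j$. By Gram–Schmidt, write

$$u_{t_j}=\sum_{i<j}c_{ij}u_{t_i}+v_j$$

with orthogonal $v_j$. Each $v_j$ is nonzero, because of the coordinate of the singleton $\{t_j\}$.

Under either law, the earlier observations determine $t_j$, $y_j$ and the values $\langle u_{t_i},\xi\rangle$ for $i<j$. Given them, the component of $\xi$ orthogonal to these $u_{t_i}$ is still centered Gaussian with variance $\sigma^2$ in each direction. So observation $j$ is conditionally Gaussian with variance $\sigma^2\|v_j\|^2$, and its two conditional means differ by $\epsilon(y_j-\sum_{i<j}c_{ij}y_i)$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_g)=\frac{\epsilon^2}{2\sigma^2}\,\mathbb E_0\sum_j\frac{(y_j-\sum_{i<j}c_{ij}y_i)^2}{\|v_j\|^2}.\tag{4}$$

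Fix a realization, and suppose that a vector $\theta$ satisfies $\langle u_{t_j},\theta\rangle=y_j$ for all $j$. Then the $j$th numerator in (4) equals $\langle v_j,\theta\rangle^2$. By Bessel's inequality, the sum is at most $\|\theta\|^2$.

Let $J_g$ count the observed runs of $g$. Decompose the time span of each such run into dyadic intervals, and let $\theta$ be the indicator of these intervals. This $\theta$ has the required inner products, and $\|\theta\|^2\le2LJ_g$. Since $\sum_gJ_g\le M$,

$$\frac1k\sum_g\mathrm{KL}(\mathbb P_0\|\mathbb P_g)\le\frac{\epsilon^2LM}{\sigma^2k}\le\frac1{64}.$$

Each $F_g\mathbf 1\{J\le M\}$ is a $[0,1]$-valued function of the stopped observations. By Pinsker's and Jensen's inequalities, the expectation in the lemma is at most $1/k+\sqrt{1/128}<0.6$. ∎

The next lemma passes from deployment budgets to switching costs. Condition (i) is needed because loss regret can be negative.

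**Lemma 2.** *Suppose that for each $N\in[1,T]$ there are a transition function, a random loss sequence and a number $\Delta_N\ge2^{-6L}$ such that, on average over this sequence:*

*(i) every algorithm has loss regret at least $-2^{-7L}$;*

*(ii) every algorithm with $\mathbb E\mathcal N\le N$ has loss regret at least $\Delta_N$.*

*Then on one of these transition functions, every algorithm has worst-case regret at least $\rho/4$, where $\rho=\inf_N\{\Delta_N+\beta(N-1)\}$.*

*Proof.* Take $N=\min\{T,1+\rho/(2\beta)\}$, so that $\Delta_N\ge\rho/2$. If $\mathbb E\mathcal N\le N$, apply (ii). Otherwise $N<T$, and the switching cost exceeds $\rho/2$. Then apply (i), using $2^{-7L}\le\rho/8$. ∎

**Lemma 3.** $\min_{N\in[1,T]}\{\Psi(N)+\beta(N-1)\}=\Theta(\Phi)$.

*Proof.* For the lower bound, we may assume $\Psi(N)<HT$. Then $N>A\ge2$, so $N-1\ge N/2$. Split the square root in $\Psi$ into its three terms. For $c\in\{1,C\}$, use

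$$HT\sqrt{Ac/N}+\beta N\ge(\beta H^2Ac)^{1/3}T^{2/3}.$$

For the upper bound, $N=1$ gives $HT$. If $\Phi<HT$, then $N_c=(H^2AcT^2/\beta^2)^{1/3}\ge1$ for $c\in\{1,C\}$. Take the better of the two values $\min\{N_c,T\}$. Truncation at $T$ is harmless because $c/T\le W/T$. ∎

## Appendix B. Proof of Theorem 1

We first treat gadgets that all policies visit equally often. We then build two transition functions with such gadgets.

**Step-1 (A general bound).** Take disjoint gadgets $G_i$, each with $k$ pairs and lasting all $T$ episodes. Set all other losses to zero. Assume the following.

1. Every policy visits $G_i$ with the same probability $p_i>0$, and $\bar p=\sum_ip_i\ge0.9$.
2. For any choice of one pair $g_i$ per gadget, some policy has $q^\pi(g_i)\ge0.9p_i$ for all $i$.
3. Whenever $\mathbb E\mathcal N\le N$, each gadget has $\mathbb EJ\le\bar J$, where $1\le\bar J\le T$.

Set $M=10\bar J$, and let $\pi^*$ maximize $\sum_iq^\pi(g_i^*)$. Outside the event in (3), the noise cancels by condition 1:

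$$\langle q^{\pi_t}-q^{\pi^*},l_t\rangle=\epsilon\sum_i\big(q^{\pi^*}(g_i^*)-q^{\pi_t}(g_i^*)\big)\ge0.$$

The event in (3) changes the expected total by at most $2HT\,2^{-10L}\le2^{-9L}$. This proves condition (i) of Lemma 2.

Now suppose $\mathbb E\mathcal N\le N$. Apply Lemma 1 to gadget $i$ with $F_g=\sum_tq^{\pi_t}(g)/(Tp_i)$. Markov's inequality gives $\Pr[J>M]\le0.1$, so $\mathbb EF_{g_i^*}\le0.7$. By condition 2, the mean loss regret is at least $0.2\epsilon T\bar p-2^{-9L}$. Thus condition (ii) holds with

$$\Delta_N=\epsilon T\bar p/8=\tilde\Omega\Big(T\bar p\,\min\big\{1,\sqrt{k/\bar J}\big\}\Big).\tag{5}$$

**Step-2 (Uniform transitions).** Let every transition be uniform on the next layer. This $P$ belongs to every class $\mathcal P(\alpha,C)$. Make each inner state a gadget, so that $k=A$ and $\bar p=H-1$.

The number of runs at a state is at most the number of deployments, and at most the number of visits. We may therefore take $\bar J=\max\{1,\min\{N,T/W\}\}$. Then (5) gives

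$$\Delta_N=\tilde\Omega\Big(HT\min\big\{1,\sqrt{A(1/N+W/T)}\big\}\Big).\tag{6}$$

**Step-3 (Trees with jumps).** It remains to obtain the term $\min\{C/N,1/(\alpha T)\}$ in $\Psi$. If $C=1$, it is covered by (6). Otherwise put $K=C-1$ and $d=\lceil\log_AK\rceil\le\min\{H-1,L\}$.

If $10(d+1)\alpha W>1$, then $1/(\alpha T)\le10(d+1)W/T$, and (6) again suffices. So assume $10(d+1)\alpha W\le1$.

Starting from layer $0$, form $B=\lfloor H/(d+1)\rfloor$ blocks of $d+1$ layers. At depth $j$ of a block, designate $\min\{A^j,K\}$ *tree states*. The one at depth $0$ is the root, and those at depth $d$ are the leaves. Give each leftover layer a single root. All remaining states are *idle*. Since $K<W$, every inner layer has an idle state.

Define a successor map $f$ as follows.

- If the next layer contains a root, $f$ sends every pair to that root.
- Otherwise, $f$ maps the pairs at tree states *onto* the tree states of the next layer. It maps all pairs at idle states to one fixed idle state.

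A transition into an inner layer follows $f$ with probability $1-\alpha W$. Otherwise it *jumps* to a uniformly random state of that layer.

Clearly $\alpha(P)\ge\alpha$. By induction over the layers, the probability of each idle state does not depend on the policy. Hence $C(P)\le K+1=C$, and the total probability of a block's leaves does not depend on the policy either.

Make the leaves of each block one gadget, so that $k=KA$. A policy's *target* in a block is the leaf-action pair that it reaches by following $f$ from the root. Every choice of targets is realized by some policy. A policy visits its target with probability at least $1-(d+1)\alpha W\ge0.9$. So conditions 1 and 2 hold, with $\bar p\ge0.9B$.

Call a visit to the gadget *stray* if it is not at the current target. The map $f$ never leads from an idle state back into the tree within a block. A stray visit therefore requires a jump onto a tree state at one of the depths $1,\dots,d$. This has probability at most $\alpha Kd$ per episode.

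Deleting the stray visits leaves at most $\mathcal N$ runs, and reinserting one adds at most two runs. So condition 3 holds with $\bar J=\min\{T,N+2\alpha KdT\}$. Since $K\ge C/2$ and $B\ge H/(2d+2)$, (5) gives

$$\Delta_N=\tilde\Omega\Big(HT\min\Big\{1,\sqrt{A\min\{C/N,\ 1/(\alpha T)\}}\Big\}\Big).$$

**Step-4 (Final step).** The better of the two instances has $\Delta_N=\tilde\Omega(\Psi(N))$, which proves (a). Lemmas 2 and 3 give (b). ∎

## Appendix C. Proof of Theorem 2

**Step-1 (The instance).** If $16L\kappa\le H$, put $m=8L\kappa$ and form $B=\lfloor H/(2m)\rfloor$ consecutive blocks, starting from layer $0$. Each block has $m$ *buffer* layers followed by $m$ *working* layers. Otherwise, use $B=1$ block with $m=H$ working layers and no buffer. In both cases, $m\le16L\kappa$ and $B\ge H/(4m)$.

Let $\pi^*$ equal $\pi^\circ$ outside the working layers. At working states, draw its actions uniformly and independently.

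Form $n=\min\{m,\lfloor N\rfloor\}$ phases of $\lfloor T/n\rfloor$ episodes each. Set $M=40N/n$ and $\epsilon=\epsilon(A,M)$. In phase $i$, the losses in each block are as follows.

- The buffer and the first $i-1$ working layers are *forced*: $l_t(s,a)=\mathbf 1\{a\ne\pi^*(s)\}$.
- The $i$th working layer is *active*: each of its states $s$ is a gadget with hidden pair $(s,\pi^*(s))$.

All other losses, including those in leftover episodes, are zero.

**Step-2 (Steering does not pay).** Fix an episode, a block and a deterministic policy $\pi$. Let $\nu$ be the law of the state in the active layer under $\pi^*$. Let $\nu'$ be that law under the hybrid policy that follows $\pi$ before the block and $\pi^*$ inside it. By the definition of $\kappa$, the total variation between $\nu$ and $\nu'$ is at most $2^{-8L}$. In the case without a buffer, $\nu=\nu'$.

Couple the trajectories of $\pi$ and the hybrid until $\pi$ first deviates in a forced layer of this block. A deviation costs $1$, which is at least any loss in the active layer. So the expected loss of $\pi$ in the block is at least $\sum_s\nu'(s)l_t(s,\pi(s))$. The expected loss of $\pi^*$ is $\sum_s\nu(s)l_t(s,\pi^*(s))$.

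Outside the event in (3), the difference is therefore at least

$$\epsilon\sum_s\nu(s)\mathbf 1\{\pi(s)\ne\pi^*(s)\}-2^{-8L}.\tag{7}$$

Summed over blocks and episodes, the error in (7) and the event in (3) cost at most $BT2^{-8L}+2HT2^{-10L}\le2^{-7L}$. This proves condition (i) of Lemma 2.

**Step-3 (The active actions stay hidden).** Suppose $\mathbb E\mathcal N\le N$. Let $\mathcal N_i$ count the deployments that meet phase $i$. Then $\sum_i\mathbb E\mathcal N_i\le N+n\le2N$. So at least half of the phases have $\mathbb E\mathcal N_i\le4N/n$, and hence $\Pr[\mathcal N_i>M]\le0.1$.

Fix such a phase and a block. For an active state $s$, let $F(s)$ be the fraction of the phase in which $\pi_t(s)=\pi^*(s)$.

Condition on the actions of $\pi^*$ at all other states, which determines $\nu(s)$. Up to the end of the phase, $\pi^*(s)$ affects the losses only through its own gadget. That gadget has $J\le\mathcal N_i$. Lemma 1 therefore bounds the conditional mean of $F(s)\mathbf 1\{\mathcal N_i\le M\}$ by $0.6$. It follows that

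$$\mathbb E\sum_s\nu(s)F(s)\le0.6+\Pr[\mathcal N_i>M]\le0.7.$$

**Step-4 (Final step).** These phases contain at least $T/4$ episodes. By (7), the mean loss regret is at least $0.075\,\epsilon BT-2^{-7L}$. So condition (ii) holds with $\Delta_N=\epsilon BT/16$.

If $n<m$, then $An/N\ge1$. Hence in all cases

$$\Delta_N=\tilde\Omega\Big(\frac{HT}m\min\big\{1,\sqrt{Am/N}\big\}\Big)=\tilde\Omega\Big(HT\min\big\{1/\kappa,\sqrt{A/(\kappa N)}\big\}\Big).$$

This is the first claim. When the second term attains the minimum, we have $N\ge2$, and

$$HT\sqrt{A/(\kappa N)}+\beta N\ge(\beta H^2A/\kappa)^{1/3}T^{2/3}.$$

Lemma 2 now gives the second claim. ∎

## Appendix D. Proof of Theorem 3

We use the standard bound for entropic mirror descent [12, 14]. Let $\mathcal K_u$ be closed convex sets of nonnegative vectors in $\mathbb R^D$ of total mass $H$, each containing a positive vector. Let $q_1$ minimize $\sum q\ln q$ on $\mathcal K_1$, and let $q_{u+1}$ be given by Step 3 of Algorithm 1 on $\mathcal K_{u+1}$. Then, for $\hat l_u\ge0$ and $q^*\in\mathcal K_1\cap\dots\cap\mathcal K_U$,

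$$\sum_{u\le U}\langle q_u-q^*,\hat l_u\rangle\le\frac{H\ln D}\eta+\eta\sum_{u\le U}\langle q_u,\hat l_u^2\rangle.\tag{8}$$

Unreachable states are discarded. Let $l_{[u]}$ be the sum of the loss functions in super-episode $u$, and let $\mathbb E_u$ condition on the history before it.

**Step-1 (Moments).** Given $\pi=\pi_{[u]}$, the trajectories of a super-episode are independent. Hence

$$\mathbb E_u[X_u(s,a)\mid\pi]=\mathbf 1\{\pi(s)=a\}\,q^\pi(s)\,l_{[u]}(s,a),$$

$$\mathbb E_u[X_u(s,a)^2\mid\pi]\le\mathbf 1\{\pi(s)=a\}\big(\tau q^\pi(s)+\tau^2q^\pi(s)^2\big).$$

The number $q^\pi(s)$ depends only on earlier layers, so it is independent of $\pi(s)$. Its mean is $q_u(s)$. Thus both estimates are unbiased, and the learner's expected loss is $\langle q_u,l_{[u]}\rangle$.

For (I), use $\mathbb E_u[q^\pi(s)^2]\le q_u(s)\max_{\pi'}q^{\pi'}(s)$ to get

$$\mathbb E_u\langle q_u,\hat l_u^2\rangle\le A\sum_{s\ne s_H}\big(\tau+\tau^2\max_{\pi'}q^{\pi'}(s)\big)\le HA\tau(W+C\tau).$$

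For (II), use $q^\pi(s)\ge\alpha$ to get

$$\mathbb E_u\langle q_u,\hat l_u^2\rangle\le A\sum_{s\ne s_H}q_u(s)(\tau/\alpha+\tau^2)=HA\tau(1/\alpha+\tau).$$

**Step-2 (Tuning).** Take $\tau=\lceil T/\lfloor N\rfloor\rceil\le3T/N$. There are at most $\min\{N,2T/\tau\}$ super-episodes. Optimizing $\eta$ in (8) and choosing the better version gives

$$R_{\rm loss}=O\left(HT\sqrt{A\ln(SA)\min\Big\{\frac WT+\frac CN,\ \frac1{\alpha T}+\frac1N\Big\}}\right).$$

Together with $R_{\rm loss}\le HT$, this is $O(\Psi(N)\sqrt{\ln(SA)})$. Lemma 3 completes the proof. ∎

## Appendix E. Proof of Theorem 4

An incomplete last super-episode costs at most $H\tau$, so we consider only complete ones.

**Step-1 (Confidence sets).** Hoeffding's inequality and a union bound over subsets show that the empirical law of $n$ samples on $W$ points has $\ell_1$ error above $r$ with probability at most $2^We^{-nr^2/2}$. Taking a union over pairs and sample sizes, $P$ lies in all the confidence sets with probability at least $1-1/T$.

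Let $I_u$ indicate that $P$ lies in the first $u$ sets. It is determined before super-episode $u$. The super-episodes with $I_u=0$ contribute at most $H$ to the expected regret.

Let $q^*$ be the occupancy measure of the best policy. Let $\bar q_u$ be that of the randomized policy $p_u$ under the true $P$. We split the regret of super-episode $u$ as

$$\langle q_u-q^*,l_{[u]}\rangle+\langle\bar q_u-q_u,l_{[u]}\rangle.$$

**Step-2 (The first term).** Given $\pi_{[u]}$ and the number of visits to $s$, the set of visiting episodes is uniform among sets of that size. If it is nonempty, the observed average therefore has mean $l_{[u]}(s,\pi_{[u]}(s))/\tau$. It is empty with probability at most $e^{-\alpha(P)\tau}$. Hence, coordinatewise,

$$0\le l_{[u]}-\mathbb E_u\hat l_u\le\tau e^{-\alpha(P)\tau},\qquad\mathbb E_u\hat l_u(s,a)^2\le\tau^2/p_u(a|s).$$

In particular, $\mathbb E_u\langle q_u,\hat l_u^2\rangle\le HA\tau^2$.

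The feasible sets are convex, since each confidence constraint reads $\sum_{s'}|q(s,a,s')-\bar P_u(s'|s,a)q(s,a)|\le r_u(s,a)q(s,a)$. Apply (8) up to the last $u$ with $I_u=1$:

$$\mathbb E\sum_uI_u\langle q_u-q^*,l_{[u]}\rangle\le\frac{H\ln(S^2A)}\eta+\eta HAT\tau+HTe^{-\alpha(P)\tau}.$$

**Step-3 (The second term).** The vector $q_u$ is the occupancy measure of $p_u$ under some $P'$ in the confidence set. Replace $P'$ by $P$ one layer at a time. If $I_u=1$, this gives

$$\langle\bar q_u-q_u,l_{[u]}\rangle\le2H\sum_{s,a}\tau\bar q_u(s,a)\min\{1,r_u(s,a)\}.$$

Here $\tau\bar q_u(s,a)=\mathbb E_u[n_{u+1}(s,a)-n_u(s,a)]$.

Fix a pair. The super-episodes with $n_u<\tau$ contain at most $2\tau$ visits to it in total. In the others $n_{u+1}\le2n_u$, so

$$\frac{n_{u+1}-n_u}{\sqrt{n_u}}\le3\big(\sqrt{n_{u+1}}-\sqrt{n_u}\big).$$

There are at most $HWA$ pairs and $HT$ visits. By telescoping and Cauchy–Schwarz, the second terms sum in expectation to

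$$O\big(H^2WA\tau+H\sqrt{(W+L)\cdot HWA\cdot HT}\big).$$

Adding the three steps proves the theorem. ∎

## Appendix F. Proof of Theorem 5

### F.1 Two actions

We run exponential weights at each state, as in [11]. A bet placed after one random episode pays for the variance of the estimates, in the spirit of [4, 7]. Write $\alpha=\alpha(P)$ and $\Gamma=2H/\alpha$, and call the actions $0$ and $1$.

**Step-1 (One policy sees both sides).** Fix a deterministic policy $\pi$ and a state $s\ne s_H$. Let $\pi^a$ be $\pi$ with action $a$ at $s$. Put $\delta_t=Q_t^\pi(s,1)-Q_t^\pi(s,0)$, where $Q^\pi_t$ is the expected loss-to-go. Then $|\delta_t|\le H$ and

$$\langle q^{\pi^1}-q^{\pi^0},l_t\rangle=q^\pi(s)\,\delta_t.$$

Since $H\ge3$, the state $s$ has another copy $s'$. Put $o=1-\pi(s')$. The policy $\pi^o$ plays both actions on copies of $s$. So every pair in $\mathcal X\times\{0,1\}$ used by $\pi^0$ or $\pi^1$ is visited by $\pi^o$ with probability at least $\alpha$.

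The number $\delta_t$ is a known linear combination of the losses of these pairs, with coefficients of total absolute value at most $2H$. By importance weighting, one episode of $\pi^o$ gives an estimate $z_t$ with mean $\delta_t$ and $|z_t|\le\Gamma$.

**Step-2 (The algorithm).** Let $\tau$ be a power of two, and let $\eta=\alpha/(32\Gamma S^2\tau)$. Each state keeps a score $y(s)$, initially zero. At the start of a super-episode, set $p(s)=1/(1+e^{\eta y(s)})$.

Draw $\pi$ with independent actions and $\Pr[\pi(s)=1]=p(s)$. Draw one nonterminal state $s$ uniformly. During the super-episode, follow $\pi$ at all other states.

Let $w=\min\{p(s),1-p(s)\}$. Let $n$ be the largest power of two not exceeding $\max\{1,w\tau\}$, and put $r=n/\tau$, so that $w\le2r$. Split the super-episode into windows of length $n$, and pick one window $I$ uniformly. A fair coin selects one of two modes for $I$.

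- *Measure.* Play $o$ at $s$ throughout $I$. Add $\hat D=2(S-1)r^{-1}\sum_{t\in I}z_t$ to $y(s)$.
- *Bet.* Pick $t_0\in I$ uniformly. Before $t_0$, play one uniformly random action. At $t_0$, play $o$. After $t_0$, play one action that equals $1$ with probability $\frac12-z_{t_0}/(2\Gamma)$.

Outside $I$, play one action that equals $1$ with probability $p'$. If $w\tau\ge1$, define $p'$ by

$$(1-r)p'+r(o/2+1/4)=p(s).$$

This $p'$ lies in $[0,1]$ because $r\le w$. If $w\tau<1$, put $p'=p(s)$.

There are at most five switches per super-episode. After the last complete one, the policy is left unchanged.

**Step-3 (The gain from betting).** Let $D=\sum_{t\in I}\delta_t$. Suppose first that the bet is replaced by a uniformly random action throughout $I$. The expected loss then equals that of the randomized policy $p$, up to an error of $H$ when $w\tau<1$.

Restoring the bet changes the expected loss in that mode by at most

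$$H-\frac{q^\pi(s)}{2\Gamma n}\sum_{t<t'\in I}\delta_t\delta_{t'}=H-\frac{q^\pi(s)}{4\Gamma n}\Big(D^2-\sum_{t\in I}\delta_t^2\Big)\le2H-\frac{\alpha D^2}{4\Gamma n}.$$

So the expected loss of the super-episode exceeds that of $p$ by at most

$$2H-\frac\alpha{8\Gamma}\,\mathbb E[D^2/n].\tag{9}$$

**Step-4 (The regret of $p$).** For a deterministic comparator $\pi^*$, the performance-difference identity reads

$$\langle q^p-q^{\pi^*},l_t\rangle=\sum_sq^{\pi^*}(s)\big(p(s)-\pi^*(s)\big)\big(Q_t^p(s,1)-Q_t^p(s,0)\big).$$

Let $\hat D_u(s)$ be the increment of $y(s)$ in super-episode $u$. Its conditional mean is the sum of the last factor over that super-episode. Also $\eta|\hat D_u(s)|\le2\eta S\Gamma\tau\le1$.

Apply the usual exponential-weights bound, with the losses shifted so that the likelier action has loss zero:

$$\sum_u\big(p_u(s)-\pi^*(s)\big)\hat D_u(s)\le\frac{\ln2}\eta+\eta\sum_uw_u(s)\hat D_u(s)^2.$$

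In the measuring mode the $z_t$ are conditionally independent, so $(\sum_{t\in I}z_t)^2$ has conditional mean at most $D^2+n\Gamma^2$. That mode has probability $1/2$, and $w\le2r$. Therefore

$$\eta\,\mathbb E\sum_sw_u(s)\hat D_u(s)^2\le4\eta S^2\tau\big(\mathbb E[D^2/n]+\Gamma^2\big)=\frac\alpha{8\Gamma}\mathbb E[D^2/n]+\frac H4.$$

Now weight the per-state bounds by $q^{\pi^*}(s)\le1$, whose sum is $H$. The term in $D^2$ cancels against (9), leaving

$$R\le\frac{H\ln2}\eta+(3H+5\beta)\frac T\tau+H\tau=O\Big(\frac{H^2S^2\tau}{\alpha^2}+\frac{(H+\beta)T}\tau\Big).$$

Choose $\tau$ within a factor of two of $\alpha\sqrt{(H+\beta)T}/(HS)$. If that number is below $1$, the claimed bound exceeds $HT$, and any fixed policy attains it. ∎

### F.2 Three actions

**Step-1 (The instance).** Let $\mathcal X=\{x,y\}$, and let $s_0$ be a copy of $x$. The next inner state is $y$ with probability $3/4$ after $(x,1)$ or $(x,2)$, and with probability $1/4$ after any other pair. Thus $\alpha(P)\ge1/4$.

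Put $M=T^{2/3}$ and $\epsilon=\epsilon(1,M)$. Draw $g^*\in\{1,2\}$ uniformly, $\xi$ as in Appendix A, and independent $\zeta_{t,a}\sim N(0,\sigma^2)$. Set $l_t(y,\cdot)=1$, $l_t(x,3)=1/5$, and, for $a\in\{1,2\}$,

$$l_t(x,a)=\tfrac1{10}\,\mathrm{clip}_{[0,1]}\Big(\tfrac12+\langle u_t,\xi\rangle+\zeta_{t,a}-\epsilon\mathbf 1\{a=g^*\}\Big).$$

The comparator plays $3,3,g^*$ at the three copies of $x$. Call an episode *costly* if its policy plays $1$ or $2$ at one of the first two copies. Let $F_g$ be the fraction of episodes whose policy plays $g$ at the last copy.

**Step-2 (The regret).** Under the comparator, the loss-to-go of $y$ exceeds that of $x$ by at least $0.8$ in both inner layers. Deviating from the comparator at a copy of $x$ therefore has the following effect on the loss-to-go.

- Playing $1$ or $2$ at one of the first two copies adds at least $0.4-0.2=0.2$.
- Playing $3$ at the last copy adds at least $0.1$.
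- Playing the wrong one of $1,2$ at the last copy adds a nonnegative amount on average over $\zeta_{t,1},\zeta_{t,2}$, which are identically distributed and independent of $\pi_t$. This average is at least $\epsilon/20$ when $|\langle u_t,\xi\rangle|\le1/4$.

The performance-difference identity, $\alpha(P)\ge1/4$ and (3) give

$$\mathbb ER_{\rm loss}\ge\tfrac1{20}\,\mathbb E[\#\text{costly episodes}]+\tfrac{\epsilon T}{80}\big(1-\mathbb EF_{g^*}-2^{-10L}\big)_+.\tag{10}$$

**Step-3 (The information).** Let $J$ now be the number of deployments plus the number of costly episodes. Repeat the proof of Lemma 1, stopping before the episode that would make $J$ exceed $M$. The Gaussian vector is now $(\xi,\zeta)$, and the observation of $(x,a)$ in episode $t$ corresponds to the vector $(u_t,e_{t,a})$. These vectors are linearly independent.

For $g\in\{1,2\}$, let $\theta$ be the indicator of the following coordinates:

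- the dyadic pieces of each non-costly deployment that plays $g$ at the last copy;
- the coordinate $(t,g)$ for each costly episode $t$.

Its inner product with each observed vector $(u_t,e_{t,a})$ is $\mathbf 1\{a=g\}$, and $\|\theta\|^2\le2LM$. By (4), $\mathrm{KL}(\mathbb P_0\|\mathbb P_g)\le1/64$. As before, $\mathbb EF_{g^*}\le0.6+\Pr[J>M]$.

If $\mathbb EJ>M/10$, then (10) and the switching cost give regret at least $(M/10-1)/20$. Otherwise $\mathbb EF_{g^*}\le0.7$, and (10) gives regret at least $\epsilon T/400$. Both bounds are $\tilde\Omega(T^{2/3})$ as $T\to\infty$. ∎
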